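# On the Number of Attractors of Recurrent ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recurrent network stores memories as stable fixed points, so the largest possible number of them measures its capacity. A ReLU network with $N$ units and a weight matrix of rank $R$ has at most about $N^R/R!$ linear regions. This paper determines how many of them can hold a fixed point, and how many a stable one. For every fixed $R$, and more generally for $R=o(N^{1/3})$, the maximum number of isolated fixed points is $(1+o(1))N^R/R!$, and the maximum number of stable ones is $(\frac12+o(1))N^R/R!$. Without a rank restriction, the maximum number of stable fixed points lies between $2^{N-2}$ and $2^{N-1}$, and it equals $2^{N-1}$ once a linear unit is added. The results hold in both continuous and discrete time. The proofs use the relationship between adjacent paths of a ReLU network: the input parameters of the units produce the fixed points, and the output weights then stabilize half of them simultaneously.

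## 1 Introduction

Huang (2026) analyzed deep feedforward ReLU networks through their paths, the sets of units that are active together. Two adjacent paths differ by a single term, whose knot is set by the input parameters of one unit and whose effect is set independently by its output weights. This paper applies that idea to a problem outside the feedforward setting, the memory capacity of recurrent networks.

### 1.1 Background

Since Hopfield (1982), stable fixed points have been the standard model of stored memories. Recurrent ReLU networks, also called threshold-linear networks, are a basic instance (Hahnloser, Seung, & Slotine, 2003). Networks with a low-rank weight matrix are widely used to model and interpret recurrent computation (Mastrogiuseppe & Ostojic, 2018; Beiran et al., 2021).

For $N$ units and rank $R$, Pals et al. (2024) showed that all fixed points can be found by inspecting at most

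$$Z(N,R)=\sum_{j=0}^{R}\binom Nj \tag{1.1}$$

regions. This does not say how many regions can contain a fixed point, or how many of those points can be stable. The obvious construction, $R$ uncoupled modules of rank one, has about $(N/2R)^R$ stable fixed points, and we know of no better published one. It falls short of equation 1.1 by a factor exponential in $R$.

For unrestricted rank, Curto, Geneson, and Morrison (2019) proved the upper bound $2^{N-1}$ for nondegenerate competitive networks. Symmetric networks obey the smaller bound $\binom{N}{\lfloor N/2\rfloor}$, because the supports of their stable fixed points cannot be nested (Curto & Morrison, 2016). Geneson (2025) showed that nesting can occur without symmetry. The published lower bounds that we know have smaller bases. Maximal cliques give about $3^{N/3}$ (Moon & Moser, 1965; Curto & Morrison, 2016), and the closely related local optima of quadratic programs on a simplex can number about $1.493^N$ (Bomze, Schachinger, & Ullrich, 2018).

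Let $A(N,R)$ be the maximum number of stable fixed points at rank at most $R$. We prove

$$A(N,R)=\Big(\frac12+o(1)\Big)\frac{N^R}{R!}\quad\text{for }R=o(N^{1/3}),\qquad 2^{N-2}\le A(N,N)\le 2^{N-1}. \tag{1.2}$$

For fixed $R$, the gain over uncoupled modules is $2^{R-1}R^R/R!$, which is $4$ at rank two and $18$ at rank three.

### 1.2 Research Methodology

We take three devices from Huang (2026): the one-term difference between adjacent paths (theorem 8 there), the use of one output-weight vector to meet several requirements (theorems 14 and 27 there), and splines over an ordered family of knots (theorem 23 there). The versions needed here are proved directly.

Several other ingredients are classical. Counting fixed points by their indices follows Curto et al. (2019). That a skew-symmetric coupling can neutralize an even number of unstable directions is the principle of gyroscopic stabilization, and lemma 3 is a Krein-signature argument (see Kirillov, 2013). Section 6 uses the sawtooth of Montúfar et al. (2014) and Telgarsky (2015). The main new step is one low-rank choice of output weights that stabilizes half of the fixed points in all parts of the state space at once.

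### 1.3 Paper Organization

Section 2 proves the upper bounds. Section 3 produces fixed points in almost all regions, and section 4 stabilizes half of them. Sections 5 and 6 give the results for low and unrestricted rank, respectively. Section 7 discusses what remains open.

## 2 Partition of State Space

This section bounds the number of fixed points through the regions of a network. Section 2.1 reduces a network of rank $R$ to $R$ dimensions. Section 2.2 compares adjacent paths. Section 2.3 derives the upper bounds, with no genericity assumption.

### 2.1 Preliminaries

Write $\sigma(t)=\max\{t,0\}$, applied to vectors entrywise. The identity matrix is $\mathrm{Id}$, and $\mathbf 1$ is a vector of ones.

**Definition 1 (Recurrent ReLU network).** A network with $N$ units has parameters $W\in\mathbb R^{N\times N}$ and $b\in\mathbb R^N$. Its dynamics is either

$$\dot x=-x+\sigma(Wx+b) \tag{2.1}$$

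or, for a given step $0<\delta\le1$,

$$x\mapsto x+\delta\big(-x+\sigma(Wx+b)\big). \tag{2.2}$$

An *attractor* is an asymptotically stable fixed point. For $1\le R\le N$, let $F(N,R)$ and $A(N,R)$ be the maximum numbers of isolated fixed points and of attractors, respectively, over networks with $\operatorname{rank}W\le R$.

**Remark.** The case $\delta=1$ is the ordinary recurrent layer $x\mapsto\sigma(Wx+b)$. All our bounds on $F$ and $A$ hold for equation 2.1, and for equation 2.2 with every $\delta$.

**Definition 2 (Field, knot, region and path).** A *ReLU field* with $N\ge1$ units on $\mathbb R^d$ is a map

$$f(z)=Lz+c+\sum_{i=1}^N v_i\,\sigma(\ell_i(z)),\qquad \ell_i(z)=w_i^Tz+b_i, \tag{2.3}$$

where $L\in\mathbb R^{d\times d}$ and $c,v_i,w_i\in\mathbb R^d$. Unit $i$ has *input parameters* $(w_i,b_i)$, *output-weight vector* $v_i$, and *knot* $\{\ell_i=0\}$. The closed full-dimensional cells cut out by the knots with $w_i\ne0$ are the *regions*. The *path* of $z$ is $S=\{i:\ell_i(z)>0\}$, and its Jacobian is

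$$J_S=L+\sum_{i\in S}v_iw_i^T .$$

A zero of $f$ is *regular* if it lies on no knot and $J_S$ is nonsingular. Its *index* is then the sign of $\det(-J_S)$.

**Lemma 1.** Let $W=UV$, where $U\in\mathbb R^{N\times R}$ has rows $w_i^T$ and $V\in\mathbb R^{R\times N}$ has columns $v_i$. Put

$$f(z)=-z+\sum_{i=1}^Nv_i\,\sigma(w_i^Tz+b_i). \tag{2.4}$$

1. The map $x\mapsto z=Vx$ is a homeomorphism from the fixed points of the network onto the zeros of $f$.
2. If $V$ has rank $R$ and $x$ is an attractor, then $z$ is asymptotically stable for $\dot z=f(z)$ (in discrete time, for $z\mapsto z+\delta f(z)$).
3. If $z$ is regular and every eigenvalue $\lambda$ of its Jacobian has $\operatorname{Re}\lambda<0$ (in discrete time, $|1+\delta\lambda|<1$), then $x$ is an attractor.

*Proof.* The inverse in part 1 is $z\mapsto\sigma(Uz+b)$. For part 2, $V$ maps trajectories to trajectories, and a right inverse of $V$ lifts each initial state near $z$ to one near $x$.

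For part 3, the Jacobian of the right side of equation 2.1 is $-\mathrm{Id}+\Delta UV$, where $\Delta$ is the diagonal indicator matrix of the path. The matrices $\Delta UV$ and $V\Delta U$ have the same nonzero eigenvalues. Hence each eigenvalue of that Jacobian is $-1$ or an eigenvalue of $J_S$. ∎

Every $W$ of rank at most $R$ has such a factorization with $V$ of rank $R$. Conversely, every field of the form 2.4 comes from a network of rank at most $R$.

### 2.2 Properties of Adjacent Paths

Two paths are *adjacent* if they differ in one unit.

**Theorem 1 (Indices of adjacent paths).** Regular zeros with adjacent paths have opposite indices.

*Proof.* Let $z$ and $z'$ have paths $S$ and $S'=S\cup\{i\}$, so that $\ell_i(z)<0<\ell_i(z')$. The affine maps $f_S$ and $f_{S'}$ of the two paths satisfy

$$f_{S'}=f_S+v_i\ell_i. \tag{2.5}$$

Thus $J_S(z'-z)=-v_i\ell_i(z')$. Multiplying by $w_i^TJ_S^{-1}$ gives

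$$\ell_i(z)=\big(1+w_i^TJ_S^{-1}v_i\big)\ell_i(z')=\frac{\det J_{S'}}{\det J_S}\,\ell_i(z').$$

The ratio of the determinants is therefore negative. ∎

**Remark.** Equation 2.5 is the vector form of the adjacent-path relation of Huang (2026). For competitive networks, the alternation of indices is due to Curto et al. (2019).

### 2.3 Upper Bounds

Besides the basic properties of the Brouwer degree, we use two known facts.

- **(H)** At most $Z(N,d)$ regions are formed by $N$ hyperplanes in $\mathbb R^d$. In general position there are exactly $Z(N,d)$, of which $\binom{N-1}{d}$ are bounded (Zaslavsky, 1975).
- **(D)** Let $f$ be Lipschitz. If a zero of $f$ is asymptotically stable for $\dot z=f(z)$, or for $z\mapsto z+\delta f(z)$, then $-f$ has degree $1$ on every sufficiently small ball around it (Krasnosel'skii & Zabreiko, 1984).

**Theorem 2 (Upper bounds).** A ReLU field with $N$ units on $\mathbb R^d$ has at most $Z(N,d)$ isolated zeros. The number of its asymptotically stable zeros is at most

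$$\min\Big\{2^{N-1},\ Z(N,d)-\frac12\binom{N-1}{d}\Big\}. \tag{2.6}$$

*Proof.* The zeros in a region form a convex set. So a region contains at most one isolated zero, and the first claim follows from (H).

Surround the asymptotically stable zeros by disjoint balls as in (D). Perturb the parameters slightly so that the knots are in general position and every $J_S$ is nonsingular. The image of the knots under $f$ has measure zero, so a further small change of $c$ makes all zeros regular. Each ball still has degree $1$ and hence contains a zero of index $+1$. Let $n_+$ and $n_-$ count the zeros of the perturbed field with index $+1$ and $-1$. It suffices to bound $n_+$.

Each path has at most one zero. Pair the subsets of $\{1,\dots,N\}$ that differ only in unit 1. By theorem 1, each pair contributes at most one to $n_+$. Thus $n_+\le2^{N-1}$.

The perturbed map $-f$ is proper, since it has finitely many affine pieces and all are invertible. Its degree $n_+-n_-$ can therefore be computed at any regular value. Choose a value outside the images of the knots and of the bounded regions. It has at most one preimage in each unbounded region, and no others. By (H),

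$$n_+-n_-\le Z(N,d)-\binom{N-1}{d},\qquad n_++n_-\le Z(N,d).$$

Adding these inequalities completes the proof. ∎

## 3 Fixed-Point Production

We arrange the knots in thin bundles of parallel hyperplanes. Section 3.1 places the bundles, and section 3.2 builds a spline that vanishes outside a bundle. Section 3.3 finds a grid of fixed points wherever $R$ bundles cross. Throughout sections 3 and 4, $K\ge R$ is an integer and $m\ge2$ is an even integer.

### 3.1 Bundles of Knots

For $k=1,\dots,K$ and $z\in\mathbb R^R$, put

$$a_k=(1,k,\dots,k^{R-1})^T,\qquad t_k(z)=k^R+a_k^Tz. \tag{3.1}$$

Thus $t_k(z)$ is the value at $k$ of the monic polynomial with lower coefficients $z$. The letter $I$ always denotes a subset of $\{1,\dots,K\}$ with $R$ elements. The Vandermonde matrix $T_I$ with rows $a_k^T$, $k\in I$, is nonsingular, so $(t_k)_{k\in I}$ is an affine coordinate system.

**Proposition 1 (Separation of crossings).** There is an $h>0$ such that, for every $I$, the box

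$$X_I=\{z:0\le t_k(z)\le h\text{ for all }k\in I\}$$

satisfies $|t_l(z)|>h$ for all $z\in X_I$ and $l\notin I$. In particular, the boxes are disjoint.

*Proof.* As $h\to0$, the box shrinks to the point whose polynomial has root set $I$. At that point $t_l=\prod_{k\in I}(l-k)\ne0$. There are finitely many pairs $(I,l)$, so one $h$ serves for all. ∎

Fix this $h$, and let $\rho=\max_I\max_{z\in X_I}\|T_Iz\|_\infty$.

### 3.2 Splines over a Bundle

**Lemma 2.** For every $\eta>0$ there are $s>0$ and a spline

$$\varphi(t)=\sum_{j=0}^{m+2}\beta_j\,\sigma(t-\tau_j),\qquad 0=\tau_0<\dots<\tau_{m+2}=h, \tag{3.2}$$

that vanishes outside $[0,h]$ and maps each of the intervals $[\tau_j,\tau_{j+1}]$, $1\le j\le m$, onto $[-1,1]$. Its slope is $s$ on half of these intervals and $-\eta s$ on the other half.

*Proof.* Take $s=2m(1+1/\eta)/h$ and $\tau_1=h/4$. Give the next $m$ intervals the alternating lengths $2/(\eta s)$ and $2/s$, so that $\tau_{m+1}=3h/4$. Interpolate the values $0,1,-1,\dots,1,0$ linearly at the $\tau_j$, and extend by zero. Equation 3.2 holds with $\beta_j$ equal to the change of slope at $\tau_j$. ∎

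We call these $m$ intervals the *full pieces*. Each is *rising* or *falling* according to its slope.

### 3.3 Principle of Fixed-Point Production

Given a matrix $B\in\mathbb R^{R\times R}$ and a gain $\Lambda>0$, define

$$f(z)=-z+\Lambda\sum_{k=1}^K Ba_k\,\varphi(t_k(z)). \tag{3.3}$$

This field has the form 2.4 with $K(m+3)$ units. Unit $(k,j)$ has knot $t_k=\tau_j$ and output-weight vector $\Lambda\beta_jBa_k$, so $B$ and $\Lambda$ do not affect the knots. Write $G_I=T_IBT_I^T$.

**Theorem 3 (Fixed-point production).** Suppose that $G_I$ is nonsingular and $\Lambda>\rho\|G_I^{-1}\|_\infty$. Choose a full piece for each $k\in I$. Then $f$ has a zero in $X_I$ at which every $t_k$, $k\in I$, lies in the interior of its chosen piece. This zero lies on no knot, and its Jacobian is similar to

$$-\mathrm{Id}+\Lambda s\,G_ID, \tag{3.4}$$

where $D$ is diagonal, with entry $1$ for a rising piece and $-\eta$ for a falling one.

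*Proof.* By proposition 1, only the bundles in $I$ contribute on $X_I$. There

$$T_If(z)=-T_Iz+\Lambda G_I\,\big(\varphi(t_k)\big)_{k\in I}. \tag{3.5}$$

So $f(z)=0$ is equivalent to $\varphi(t_k)=r_k(z)$ for all $k\in I$, where $r(z)=\Lambda^{-1}G_I^{-1}T_Iz$. The hypothesis gives $r(z)\in(-1,1)^R$.

Work in the coordinates $(t_k)_{k\in I}$ on the product of the chosen pieces. Send $z$ to the point whose $k$th coordinate is the preimage of $r_k(z)$ under $\varphi$ in the $k$th chosen piece. This continuous map takes the product into its interior. By Brouwer's theorem it has a fixed point, which is the required zero. It avoids the knots of the other bundles by proposition 1. Differentiating equation 3.5 in the same coordinates gives equation 3.4. ∎

**Remark.** The choice $B=-\mathrm{Id}$ makes equation 3.3 a gradient field. For large $\Lambda$, any falling piece then gives an unstable direction, and only a fraction $2^{-R}$ of these zeros are stable. The next section raises the fraction to $1/2$.

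## 4 Mechanism of Stabilization

We stabilize every zero that has an even number of falling pieces. The output weights are made skew-symmetric, and the rising pieces are made much steeper than the falling ones. Section 4.1 treats one crossing, where an odd $R$ needs an extra damping term. Section 4.2 treats all crossings with one matrix $B$.

### 4.1 Stabilization at a Single Crossing

Let $\Gamma$ be a real skew-symmetric matrix of order $R$. For $P\subseteq\{1,\dots,R\}$, let $Q$ be its complement. Let $D_P$ be the diagonal matrix with entries $1$ on $P$ and $-\eta$ on $Q$.

**Definition 3 (Admissible matrix).** Put

$$\widehat\Gamma_P=\Gamma_{PP}\quad(R\text{ even}),\qquad \widehat\Gamma_P=\begin{pmatrix}\Gamma_{PP}&\mathbf 1\\-\mathbf 1^T&0\end{pmatrix}\quad(R\text{ odd}).$$

The matrix $\Gamma$ is *admissible* if $\widehat\Gamma_P$ is nonsingular for every nonempty $P$ with $|Q|$ even.

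For each such $P$, the matrix $\widehat\Gamma_P$ is skew-symmetric and has even order.

**Lemma 3.** Let $\Gamma$ be admissible, let $|Q|$ be even, and let $\eta>0$ be sufficiently small in terms of $\Gamma$. Suppose that $\mu\in\mathbb C$ and a nonzero pair $(\xi,\kappa)\in\mathbb C^R\times\mathbb C$ satisfy

$$\Gamma D_P\xi+\kappa\mathbf 1=\mu\xi, \tag{4.1}$$

with $\kappa=0$ if $R$ is even, and with $\mathbf 1^TD_P\xi=0$ if $R$ is odd. Then $\operatorname{Re}\mu=0$.

*Proof.* Equation 4.1 forces $\xi\ne0$. Multiply it on the left by $(D_P\xi)^*$. The term containing $\kappa$ vanishes in both cases, so

$$(D_P\xi)^*\,\Gamma\,(D_P\xi)=\mu\big(\|\xi_P\|^2-\eta\|\xi_Q\|^2\big),$$

where the norms are Euclidean. The left side is purely imaginary. Suppose that $\operatorname{Re}\mu\ne0$. Then $\|\xi_P\|^2=\eta\|\xi_Q\|^2$, so $P$ and $Q$ are both nonempty. Normalize to $\|\xi_Q\|=1$ and $\|\xi_P\|=\sqrt\eta$.

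Take $\eta\le1$; the constants below depend only on $\Gamma$. The rows of equation 4.1 in $Q$ read

$$\mu\xi_Q=\Gamma_{QP}\xi_P-\eta\Gamma_{QQ}\xi_Q+\kappa\mathbf 1,$$

which gives

$$|\mu|\le C_1(\sqrt\eta+|\kappa|). \tag{4.2}$$

The rows in $P$ read

$$\Gamma_{PP}\xi_P+\kappa\mathbf 1=\mu\xi_P+\eta\Gamma_{PQ}\xi_Q .$$

When $R$ is odd, we also have $\mathbf 1^T\xi_P=\eta\mathbf 1^T\xi_Q$. Inverting $\widehat\Gamma_P$ and using inequality 4.2, we obtain

$$\sqrt\eta+|\kappa|\le C_2\big(|\mu|\sqrt\eta+\eta\big)\le C_3\sqrt\eta\,\big(\sqrt\eta+|\kappa|\big).$$

This is impossible once $C_3\sqrt\eta<1$. ∎

Let $\alpha(M)$ denote the largest real part of an eigenvalue of $M$.

**Theorem 4 (Principles of stabilization-I).** Let $\Gamma$ be admissible. For $\gamma\ge1$, put $G(\gamma)=\Gamma$ if $R$ is even, and $G(\gamma)=\Gamma-\gamma\mathbf 1\mathbf 1^T$ if $R$ is odd.

1. The inverse $G(\gamma)^{-1}$ exists and is bounded uniformly in $\gamma\ge1$.
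2. For each sufficiently small $\eta>0$ and every $P$ with $|Q|$ even,

$$\limsup_{\gamma\to\infty}\ \alpha\big(G(\gamma)D_P\big)\le0. \tag{4.3}$$

*Proof.* For even $R$, part 1 is admissibility with $Q=\emptyset$, and part 2 is lemma 3.

Let $R$ be odd. Then $\det\Gamma=0$, and the formula for a rank-one update gives

$$\det G(\gamma)=-\gamma\,\mathbf 1^T\operatorname{adj}(\Gamma)\mathbf 1=-\gamma\det\widehat\Gamma_{\{1,\dots,R\}}\ne0 .$$

Every cofactor of $G(\gamma)$ is affine in $\gamma$, so part 1 follows.

For part 2, the same formula shows that the characteristic polynomial of $G(\gamma)D_P$ is $p(\mu)+\gamma q(\mu)$. Here $p(\mu)=\det(\mu\,\mathrm{Id}-\Gamma D_P)$ and

$$q(\mu)=\mathbf 1^TD_P\operatorname{adj}(\mu\,\mathrm{Id}-\Gamma D_P)\mathbf 1=\det\begin{pmatrix}\mu\,\mathrm{Id}-\Gamma D_P&-\mathbf 1\\ \mathbf 1^TD_P&0\end{pmatrix}.$$

Since $|P|$ is odd, $P$ is nonempty. For $\eta<1/R$, the polynomial $q$ therefore has degree $R-1$ and leading coefficient $\operatorname{tr}D_P>0$. A root of $q$ gives a nonzero solution of the system in lemma 3, so all roots of $q$ are purely imaginary.

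By Rouché's theorem, $R-1$ roots of $q+p/\gamma$ converge to those of $q$ as $\gamma\to\infty$. The sum of all $R$ roots is $\operatorname{tr}(G(\gamma)D_P)=-\gamma\operatorname{tr}D_P$. Hence the real part of the remaining root tends to $-\infty$. This proves inequality 4.3. ∎

### 4.2 Stabilization at All Crossings

**Proposition 2 (A common skew-symmetric matrix).** There is a skew-symmetric $\Omega\in\mathbb R^{R\times R}$ such that $\Gamma^I=T_I\Omega T_I^T$ is admissible for every $I$.

*Proof.* Admissibility of all the $\Gamma^I$ requires finitely many polynomials in the entries of $\Omega$ to be nonzero. It suffices to show that none of them vanishes identically.

Fix $I$ and $P$. Since $T_I$ is nonsingular, $\Gamma^I$ can be any skew-symmetric matrix. Take all its entries above the diagonal equal to $1$. Then $\widehat{\Gamma^I}_P$ has the same form and has even order, so its determinant is $1$. ∎

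**Theorem 5 (Principles of stabilization-II).** There is a field of the form 2.4 on $\mathbb R^R$, with $K(m+3)$ units, that has at least $\binom KRm^R$ regular zeros. At least $\frac12\binom KRm^R$ of them have a Jacobian whose eigenvalues all have negative real part.

*Proof.* Take $\Omega$ from proposition 2. In equation 3.3, use

$$B=\Omega\quad(R\text{ even}),\qquad B=\Omega-\gamma e_1e_1^T\quad(R\text{ odd}), \tag{4.4}$$

where $e_1$ is the first coordinate vector. Because $T_Ie_1=\mathbf 1$, each $G_I$ is the matrix $G(\gamma)$ of theorem 4 for $\Gamma=\Gamma^I$. There are finitely many $I$ and $P$, so the parameters can be chosen in the following order.

1. Choose $C$ with $\|G_I^{-1}\|_\infty\le C$ for all $I$ and all $\gamma\ge1$.
2. Choose $\eta$ so that inequality 4.3 holds for every $I$ and every $P$ with $|Q|$ even. Lemma 2 then fixes $\varphi$ and $s$.
3. Choose $\gamma\ge1$ so that $\alpha(G_ID_P)<1/\big((\rho C+1)s\big)$ for all these $I$ and $P$.
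4. Choose $\Lambda\in(\rho C,\rho C+1)$ so that all the matrices 3.4, for either parity of $|Q|$, are nonsingular. Only finitely many values are excluded.

By theorem 3, each of the $\binom KR$ boxes contains $m^R$ distinct zeros, and step 4 makes them regular. Exactly half of the choices of full pieces contain an even number of falling pieces. For these, step 3 gives $\alpha(-\mathrm{Id}+\Lambda sG_ID_P)<0$. ∎

**Example.** For $R=2$, one may take

$$f(z)=-z+\Lambda\sum_{k=1}^K\begin{pmatrix}k\\-1\end{pmatrix}\varphi(k^2+z_1+kz_2).$$

Where pieces of slopes $d_k$ and $d_l$ cross, the eigenvalues are $-1\pm\Lambda|k-l|\sqrt{-d_kd_l}$. Two rising pieces give a stable spiral, and so do two falling pieces.

## 5 Networks of Low Rank

Section 5.1 chooses the number and size of the bundles and obtains the main result. Section 5.2 extends it to units with several knots.

### 5.1 Maximum Number of Attractors

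**Theorem 6 (Capacity at rank $R$).** For $N\ge25R$,

$$\frac{(N-5\sqrt{NR})^R}{R!}\le F(N,R)\le Z(N,R) \tag{5.1}$$

and

$$\frac{(N-5\sqrt{NR})^R}{2\cdot R!}\le A(N,R)\le Z(N,R)-\frac12\binom{N-1}{R}. \tag{5.2}$$

*Proof.* The upper bounds follow from lemma 1 and theorem 2.

For the lower bounds, let $m$ be the even integer with $\sqrt{3N/R}\le m<\sqrt{3N/R}+2$, and put $K=\lfloor(N-R-1)/(m+3)\rfloor$. Using $R\le\sqrt{NR}/5$, we have

$$
\begin{aligned}
(K-R+1)m&\ge N-(R+1)-\frac{3N}{m}-Rm\\
&\ge N-2\sqrt{3NR}-4R\\
&>N-5\sqrt{NR}\ \ge\ 0 .
\end{aligned}
$$

Thus $K\ge R$ and $\binom KRm^R\ge(N-5\sqrt{NR})^R/R!$. Let $f$ be the field of theorem 5. At least $R+1$ of the $N$ units are still unused.

To cover discrete time, we slow the field down with units that are active on all the boxes. Choose $H$ with $z_j+H>0$ on every box for all $j$, and let $0<\varepsilon<1$. Multiply the existing output weights by $\varepsilon$. Add the $R$ units $\sigma(z_j+H)$ with output-weight vectors $(1-\varepsilon)e_j$, and one constant unit $\sigma(1)$ with output-weight vector $-(1-\varepsilon)H\mathbf 1$. Make any remaining units equal to $\sigma(1)$, with zero output weights.

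The new field has the form 2.4 and equals $\varepsilon f$ near the boxes. The zeros found above persist, and each eigenvalue $\lambda$ becomes $\varepsilon\lambda$. If $\operatorname{Re}\lambda<0$, then also $|1+\delta\varepsilon\lambda|<1$ for small $\varepsilon$. Regular zeros are isolated, so lemma 1 gives both lower bounds. ∎

**Corollary 1 (Sharp asymptotics).** If $N\to\infty$ and $R=o(N^{1/3})$, then

$$F(N,R)=(1+o(1))\frac{N^R}{R!},\qquad A(N,R)=\Big(\frac12+o(1)\Big)\frac{N^R}{R!}.$$

The relative errors are $O(R^{3/2}/\sqrt N)$.

*Proof.* Bernoulli's inequality gives

$$(N-5\sqrt{NR})^R\ge\Big(1-\frac{5R^{3/2}}{\sqrt N}\Big)N^R,\qquad \binom{N-1}{R}\ge\Big(1-\frac{R^2}{N}\Big)\frac{N^R}{R!}.$$

Also $\binom{N}{R-i}\le(R/N)^iN^R/R!$, so $Z(N,R)\le(1-R/N)^{-1}N^R/R!$. Substitute these estimates into theorem 6. ∎

**Remark 1.** The region count of Pals et al. (2024) is thus asymptotically attained by actual fixed points. In the worst case, an algorithm that lists all fixed points has an output for almost every region.

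**Remark 2.** The constructed attractors lie off the knots and are linearly stable. They therefore persist under all sufficiently small changes of the parameters.

### 5.2 Units with Several Knots

Pals et al. (2024) also allow each unit its own activation $\psi_i(t)=\sum_{j=1}^{\nu}\beta_{ij}\sigma(t-\tau_{ij})$.

**Corollary 2 (Adjustable activations).** For fixed $R$ and $\nu$, the maximum number of attractors of $\dot z=-z+\sum_{i=1}^Nv_i\psi_i(w_i^Tz)$ on $\mathbb R^R$ is $(\frac12+o(1))(\nu N)^R/R!$.

*Proof.* The right side is a ReLU field with $\nu N$ units, so theorem 2 gives the upper bound. A bundle of equation 3.3 needs only $\lceil(m+3)/\nu\rceil$ of the new units. Apply theorem 5 with an even $m\sim\sqrt N$ and $K=\big\lfloor N/\lceil(m+3)/\nu\rceil\big\rfloor$. Then $K\to\infty$ and $Km\sim\nu N$. ∎

## 6 Networks of Unrestricted Rank

At full rank, a recurrent network can contain a deep feedforward network with one unit per layer. Section 6.1 closes such a network through one slow unit. Section 6.2 treats linear units and competitive networks.

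### 6.1 A Feedforward Network in a Slow Loop

**Theorem 7 (Capacity at full rank).** For $N\ge2$,

$$2^{N-2}\le A(N,N)\le2^{N-1}.$$

*Proof.* The upper bound follows from theorem 2. For the lower bound, let $n=N-1$ and name the units $u,x_1,\dots,x_n$. With the abbreviation $y_j=u-2\sum_{i\le j}x_i$, consider

$$
\begin{aligned}
\dot x_j&=-x_j+\sigma\big(y_{j-1}-2^{n-j}\big),\qquad 1\le j\le n,\\
\dot u&=-u+\sigma\big(u-\varepsilon(y_n-\tfrac12)\big).
\end{aligned}\tag{6.1}
$$

When the $x_j$ are at rest, $y_j=y_{j-1}-2\sigma(y_{j-1}-2^{n-j})$. This map folds $[0,2^{n-j+1}]$ onto $[0,2^{n-j}]$ and preserves the distance to the even integers. Hence $y_n=\operatorname{dist}(u,2\mathbb Z)$ for $u\in[0,2^n]$.

Consequently there is a fixed point with $u=i+\frac12$ for each $i=0,\dots,2^n-1$. All preactivations there lie in $\mathbb Z+\frac12$, so no unit is on its knot. If $k$ of the $x_j$ are active, the slope of $y_n$ as a function of $u$ is $(-1)^k$. Thus $k$ is even exactly when $i$ is even.

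To compute the characteristic polynomial, linearize and eliminate $x_1,\dots,x_n$ in order. An active unit has $(\lambda+1)x_j=y_{j-1}$, so it multiplies $y_{j-1}$ by $\theta=(\lambda-1)/(\lambda+1)$. An inactive unit leaves $y_{j-1}$ unchanged. The polynomial is therefore

$$(\lambda+1)^n\big(\lambda+\varepsilon\theta^k\big). \tag{6.2}$$

As $\varepsilon\to0^+$, $n$ of its roots tend to $-1$. The remaining root is real and equals $-(-1)^k\varepsilon+O(\varepsilon^2)$. For small $\varepsilon$, the $2^{n-1}$ fixed points with even $k$ are therefore attractors of both equation 2.1 and equation 2.2. ∎

**Remark.** The lower bound exceeds $\binom{N}{\lfloor N/2\rfloor}$ for every $N\ge9$. By the bound of Curto and Morrison (2016), requiring symmetric weights costs a factor of order at least $\sqrt N$ in capacity.

### 6.2 Linear Units and Competitive Networks

A *linear unit* is one whose activation $\sigma$ is replaced by the identity. Mixtures of the two kinds of units are used, for example, by Brenner et al. (2024).

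**Corollary 3 (Exact capacity with linear units).** With $N\ge1$ ReLUs and any positive number of linear units, the maximum number of attractors is exactly $2^{N-1}$.

*Proof.* The dynamics is given by a ReLU field with $N$ units, so theorem 2 applies. Conversely, take $n=N$ in equation 6.1 and make $u$ linear. This changes nothing near the fixed points, where $u$ is active. Leave any further linear units unconnected. ∎

A network is *competitive* if $W_{ij}\le0$, $W_{ii}=0$ and $b_i\ge0$ for all $i,j$. The bound of Curto et al. (2019) was stated for this class, and it is tight there up to a factor of four.

**Corollary 4 (Competitive networks).** For $N\ge3$, some competitive network 2.1 has at least $2^{N-3}$ attractors.

*Proof.* Let $n=N-2$ and $0<\varepsilon<1$. The network

$$
\begin{aligned}
\dot x_j&=-x_j+\sigma\Big(2^n-2^{n-j}-u'-2\sum_{i<j}x_i\Big),\\
\dot u&=-u+\sigma(2^n-u'),\\
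\dot u'&=-u'+\sigma\Big(2^n-\frac\varepsilon2-(1-\varepsilon)u-2\varepsilon\sum_{j=1}^nx_j\Big)
\end{aligned}
$$

is competitive. Each fixed point found in theorem 7 extends to one of this network by setting $u'=2^n-u>0$. The same elimination gives the characteristic polynomial

$$(\lambda+1)^n\Big(\lambda(\lambda+2)+\varepsilon\big((\lambda+1)\theta^k-\lambda\big)\Big).$$

One root equals $-(-1)^k\varepsilon/2+O(\varepsilon^2)$, and the others tend to $-1$ or $-2$. For small $\varepsilon$, the $2^{n-1}$ fixed points with even $k$ are attractors. ∎

## 7 Discussion

At fixed rank, the balance of indices is asymptotically the only restriction on capacity. Almost every region can hold a fixed point, and half of those points can be stable. The construction depends on setting knots and output weights separately: the same knots give a stable fraction $2^{-R}$ with gradient dynamics and $1/2$ with the output weights of equation 4.4.

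Three questions are not settled here. At full rank without linear units, a factor of two remains between the bounds. For ranks of order $N^{1/3}$ and above, theorem 6 does not give the leading constant, and for $R=cN$ with $0<c<1$ we do not determine the exponential growth rate. The sharp capacity of symmetric networks is also left open.

The results are extremal. The constructions use large weights or widely separated time scales, and we make no claim about the sizes of the basins of attraction or about what training finds. Capacity under a prescribed noise level is a natural next problem.
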